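# The covering radius and the worst-case glassy phase of Gallager codes of large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random regular Gallager codes of fixed rate $R$ whose degrees are large but bounded. The received word may be chosen after the code has been seen, and every parity check is imposed exactly. We prove that the covering radius, divided by the block length, converges to the root of an explicit equation. The words farthest from the code are those that violate almost all the checks.

This follows from a description of the whole energy spectrum. With high probability, belief propagation gives the exponential growth rate of the number of codewords in every Hamming ball. The same holds simultaneously for all bounded magnetic fields that stay away from zero on a fixed fraction of the sites larger than $R$. In each such field the spectrum is the continuum predicted by the frozen one-step solution, plus subexponentially many further states. The main tool is a cavity method for hard constraints in a field that depends on the graph.

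## 1 Introduction

Many questions about a binary code concern the way it looks from a point $y$ outside it. In channel decoding, $y$ is the received word and one asks whether the transmitted codeword is the closest one. In lossy compression, $y$ is the source and its distance from the code is the distortion. The largest such distance is the covering radius.

For Gallager codes [1] and a random $y$, Montanari [2] proposed a complete picture. Following Sourlas [3], he regarded $y$ as a magnetic field acting on the codewords. The predicted spectrum is a continuum, plus one isolated level for the transmitted codeword. The continuum is replica symmetric until its entropy vanishes, and then it freezes as in the random energy model [4]. In [2] this is derived for infinite connectivity and obtained from a replica ansatz for finite connectivity. The ansatz was examined and applied further in [5, 6].

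On the Nishimori line, much of the replica symmetric picture has since been proved [7, 8]. Macris and Vuffray [9] showed that the Bethe free energy is exact in weak fields for odd variable degree, with an error bound uniform in the channel output. Coja-Oghlan and Perkins [10] established the cavity equations on random regular factor graphs with strictly positive weights and disorder independent of the graph.

Less is known about the worst $y$. Dense random linear codes attain the sphere covering bound, by a theorem of Blinovsky [11], and above that radius every ball contains about the expected number of codewords [12]. For sparse codes there are list decoding theorems, which bound the contents of every ball from above [13, 14]. There are also ensemble averages of coset weight distributions [15], and bounds on the number of cosets of small weight [16]. These do not show that a given ball is nonempty. We know of no earlier determination of the covering radius of the regular ensemble at fixed degrees.

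Here we determine it for every rate and all sufficiently large degrees. More generally, we prove that in this range the continuum of [2] is present in all bounded, nondegenerate fields at once.

There are two difficulties. First, a field that depends on the graph changes the answer at order $N$, so the result cannot come from concentration around the typical value. Second, the constraints cannot be relaxed. By expansion, a word that violates only one or two checks is already at distance of order $N$ from the code. Counting words that satisfy almost all the checks therefore does not produce a single nearby codeword. For the same reason, deleting one check could a priori change the partition function by an exponential factor, which defeats the usual cavity argument.

Our argument compares only true codewords. It rests on the fact that the graph carries order $N\log N$ bits, while a discretized field carries only order $N$. Entropy counts of this type are familiar for random regular graphs [17]. We combine one with the pinning lemma of [18, 19] and with unique-neighbor expansion [20].

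The model and the results are stated in Sec. 2. In Sec. 3 we derive quadratic identities for local marginals in a field that depends on the graph. In Sec. 4 we show that at large connectivity their only unfrozen solution is the paramagnetic one. Sec. 5 obtains the spectrum and Sec. 6 the covering radius. Sec. 7 discusses the scope of the proof. Standard estimates are collected in the Appendices.

## 2 The model

### 2.1 Codes and fields

There are $N$ variables of degree $l$ and $M=Nl/k$ checks of degree $k$. The rate $R=1-l/k\in(0,1)$ is fixed. A *socket* is a pair $(i,b)\in[N]\times[l]$. The Tanner graph is a map $G$ from sockets to $[M]$ that takes each value $k$ times. We draw $G$ uniformly among such maps without double edges, and write $\partial i$, $\partial c$ for neighborhoods. The code is

$$\mathcal C=\Big\{\sigma\in\{\pm1\}^N:\ \prod_{i\in\partial c}\sigma_i=1\ \text{ for all }c\Big\}.$$

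Sets of variables are added modulo 2. For such a set $x$, the configuration $\sigma^x$ is $\sigma$ with the spins of $x$ reversed. The vector $\mathrm{syn}(x)\in\mathbb F_2^M$ marks the checks that meet $x$ an odd number of times.

Unless stated otherwise, $N\to\infty$ with $k,l$ fixed. We write w.h.p. for "with probability tending to one", and $o_P(1)$ for a term that tends to zero in probability. Logarithms are natural, $H_{\rm b}$ is the binary entropy function, and $t^+=\max(t,0)$.

A *unique neighbor* of a set $S$ of checks is a variable with exactly one edge into $S$. The following standard facts are proved in Appendix A.

**Lemma 1.** *There is $\delta=\delta(R)>0$ such that, for every $\lambda_0\ge1$ and all $k\ge k_0(R,\lambda_0)$, the following hold w.h.p.*

*(a) Distinct codewords differ in at least $\delta N$ places, and $2^{RN}\le|\mathcal C|\le N^32^{RN}$.*

*(b) Every set $S$ of at most $\lambda_0N/k$ checks has at least $\zeta k|S|$ unique neighbors, where $\zeta=e^{-\lambda_0}/4$.*

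*(c) Every set of $\lfloor\lambda_0N/k\rfloor$ checks is adjacent to all but at most $2e^{-\lambda_0}N$ variables.*

Fix $a\in(0,1-R]$. The admissible fields are

$$\mathcal F_a=\{h\in[-1,1]^N:\ |h_i|\ge a\text{ for at least }(R+a)N\text{ sites}\}.$$

This class contains every word $y\in\{\pm1\}^N$. A condition of this kind is needed for freezing, because a field supported on a fraction of the sites smaller than $R$ has exponentially many ground states.

Let $e(\sigma)=N^{-1}\sum_ih_i\sigma_i$, which is minus the energy density, and define

$$\mathcal N_h(e)=\#\{\sigma\in\mathcal C:\ e(\sigma)\ge e\},\qquad e_{\max}(h)=\max_{\sigma\in\mathcal C}e(\sigma),\qquad Z_h(\beta)=\sum_{\sigma\in\mathcal C}e^{N\beta e(\sigma)}.$$

For $h=y\in\{\pm1\}^N$, the number $\mathcal N_y(1-2\omega)$ counts the codewords within distance $\omega N$ of $y$.

### 2.2 The Bethe free energy

For $\theta\in\mathbb R^N$ and couplings $J\in[-1,1]^M$, the belief propagation equations are

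$$v_{ic}=\theta_i+\sum_{d\in\partial i\setminus c}u_{di},\qquad \tanh u_{ci}=J_c\prod_{j\in\partial c\setminus i}\tanh v_{jc}.\tag{2.1}$$

We abbreviate them as $v=\theta+\Gamma(v)$. The code corresponds to $J\equiv1$, and other couplings appear only in Sec. 6. At a solution, put

$$\begin{aligned}\Phi(\theta,J)={}&\sum_i\log\sum_{\sigma=\pm1}e^{\theta_i\sigma}\prod_{c\in\partial i}(1+\sigma\tanh u_{ci})+\sum_c\log\frac{1+J_c\prod_{i\in\partial c}\tanh v_{ic}}2\\&-\sum_c\sum_{i\in\partial c}\log(1+\tanh v_{ic}\tanh u_{ci}).\end{aligned}\tag{2.2}$$

**Lemma 2.** *There are $B=B(R,a)\ge2$ and numbers $\varepsilon_k$, exponentially small in $k$, such that the following hold for large $k$, on every graph and for every $J$.*

*(a) For $\theta\in[-B,B]^N$, the map $v\mapsto\theta+\Gamma(v)$ preserves the box $\|v\|_\infty\le B+1$. On this box it is $\varepsilon_k$-Lipschitz in both $\ell^1$ and $\ell^\infty$. We always evaluate $\Phi$ at its unique fixed point there.*

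*(b) One has*

$$\frac{\partial\Phi}{\partial\theta_i}=m_i(\theta):=\tanh(v_{ic}+u_{ci}),\qquad\frac{\partial\Phi}{\partial J_c}=\frac{\prod_{i\in\partial c}\tanh v_{ic}}{1+J_c\prod_{i\in\partial c}\tanh v_{ic}}.\tag{2.3}$$

*(c) Let $h\in\mathcal F_a$ and $\phi(\beta)=\Phi(\beta h,J)/N$. On $[0,B]$, this function and its first two derivatives are within $O(\varepsilon_k)$ of their values for $J\equiv0$, which are those of*

$$\phi^0(\beta)=R\log2+\frac1N\sum_i\log\cosh\beta h_i.$$

*Moreover $\phi(0)=R\log2$, $\phi'(0)=0$, $|\phi'|\le1$ and $\phi''>0$. The entropy $\phi-\beta\phi'$ is negative at $\beta=B-1$.*

The proof is in Appendix B. Write $\phi_h$ for the function $\phi$ with $J\equiv1$. Its entropy has a unique zero $\beta_c(h)\in(0,B-1)$. Define

$$e_c(h)=\phi_h'(\beta_c)=\min_{0<\beta\le B}\frac{\phi_h(\beta)}\beta,\qquad\Sigma_h(e)=\min_{0\le\beta\le B}\,[\phi_h(\beta)-\beta e].\tag{2.4}$$

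The function $\Sigma_h$ is concave, nonincreasing and $B$-Lipschitz. It is positive exactly for $e<e_c(h)$. By Lemma 2(a), it can be computed to any fixed accuracy in $O(N)$ operations.

### 2.3 Results

**Theorem 1 (spectrum).** *Fix $R$ and $a$, and let $k\ge k_0(R,a)$. Then*

$$\sup_{h\in\mathcal F_a}\ \sup_{e\in\mathbb R}\ \Big|\frac1N\log\big(1+\mathcal N_h(e)\big)-\Sigma_h(e)^+\Big|=o_P(1).$$

Let $\bar\phi_h(\beta)$ equal $\phi_h(\beta)$ for $\beta\le\beta_c(h)$, and $\beta e_c(h)$ for $\beta\ge\beta_c(h)$. This is the frozen solution of [2], written for a single sample.

**Corollary (free energy).** *Under the same assumptions, uniformly over $h\in\mathcal F_a$ and over bounded $\beta\ge0$,*

$$e_{\max}(h)\ge e_c(h)-o_P(1),\qquad\frac1N\log Z_h(\beta)=\max\{\bar\phi_h(\beta),\ \beta e_{\max}(h)\}+o_P(1).\tag{2.5}$$

The second entry of the maximum is the ferromagnetic phase. It cannot be omitted, since $h$ may point at a codeword. Appendix C specializes (2.5) to independent bounded fields.

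For the covering radius, define

$$S(\omega)=(1-l)H_{\rm b}(\omega)+\frac lk\,\inf_{t>0}\,\log\frac{(1+t)^k-(1-t)^k}{2\,t^{k\omega}}.\tag{2.6}$$

This is Gallager's weight exponent with odd checks in place of even ones. Let $\rho_0\in(0,1/2)$ be the sphere covering value, given by $H_{\rm b}(\rho_0)=(1-R)\log2$.

**Theorem 2 (covering radius).** *Fix $R$ and let $k\ge k_0(R)$. Then $S$ has a unique zero $\rho=\rho(k,l)$ in $(0,1/2)$, and*

$$\frac1N\max_{y\in\{\pm1\}^N}\mathrm{dist}(y,\mathcal C)=\rho+o_P(1).$$

*For every $\epsilon>0$ there is $\epsilon'>0$ such that w.h.p.:*

*(i) every $y$ that satisfies at most $\epsilon'M$ checks has $\mathrm{dist}(y,\mathcal C)\ge(\rho-\epsilon)N$;*

*(ii) every $y$ that satisfies at least $\epsilon M$ checks has $\mathrm{dist}(y,\mathcal C)\le(\rho-\epsilon')N$.*

*Finally, as $k\to\infty$ at fixed $R$,*

$$\rho(k,l)=\rho_0+(1+o(1))\,\frac{(1-R)(1-2\rho_0)^k}{\log[(1-\rho_0)/\rho_0]}.\tag{2.7}$$

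## 3 The cavity method in an adversarial field

This section does not use large connectivity.

### 3.1 Local identities

Call a check $c$ *tree-like* if its ball of radius 4 in the Tanner graph is a tree. Its ball $T(c)$ of radius 3 then consists of the center $c$, the $k$ *inner* variables, the $k(l-1)$ *leaf checks*, and the *outer* variables. Each outer variable has $l-1$ *dangling* sockets, which lead out of $T(c)$. Let $D$ be the total number of these sockets.

We identify $T(c)$ with a fixed tree $T$, ordering children by their labels and dangling sockets by their indices. Let $\mathcal K$ be the family of sets of variables of $T$ that meet every check of $T$ evenly. Call $x,y\in\mathcal K$ *compatible* if they share no outer variable. They may share inner variables, and this will be essential.

Given a probability measure $\mu$ on $\mathcal C$ and a vector $\theta$, let $p$ be the marginal of $\mu$ on $T(c)$. Put $\nu(\sigma)=p(\sigma)\exp(-\sum_{i\in T}\theta_i\sigma_i)$, and define the *defect*

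$$\Delta_c(\mu,\theta)=\min\Big\{1,\ \sum_\sigma p(\sigma)\sum_{x,y\ \text{compatible}}\big|\nu(\sigma)\nu(\sigma^{x+y})-\nu(\sigma^x)\nu(\sigma^y)\big|\Big\}.\tag{3.1}$$

Set $\Delta_c=1$ if $c$ is not tree-like. The defect vanishes when $p$ is the Gibbs measure of the tree in the field $\theta$, with arbitrary extra fields on the outer variables.

We use an ensemble that caps the weight of low-energy codewords, so that a few of them cannot hide the continuum. For $\tau>0$ let

$$\psi(t)=\min_{0\le\beta\le B}\,(\beta t+\tau\beta^2/2).$$

Then $\psi\le0$, with equality for $t\ge0$. The derivative $\psi'(t)$ is the minimizing $\beta$, and it is nonincreasing and $1/\tau$-Lipschitz. For $z\in\mathbb R$ put

$$w(\sigma)=e^{N\psi(e(\sigma)-z)},\qquad L(z)=\frac1N\log\sum_{\sigma\in\mathcal C}w(\sigma),\qquad\mu(\sigma)=e^{-NL(z)}w(\sigma)\quad(\sigma\in\mathcal C).\tag{3.2}$$

**Proposition 3.** *Fix $K,\tau,z$. Let $h=h(G)\in[-1,1]^N$ be any function of the graph that takes at most $e^{KN}$ values, and draw $\sigma^*$ from $\mu$. There is a random set $P'$ of $o(N)$ variables, independent of $\sigma^*$ given $G$, with the following property. If*

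$$\mu'=\mu(\,\cdot\mid\sigma_{P'}=\sigma^*_{P'}),\qquad\beta'=\psi'(\langle e\rangle_{\mu'}-z),$$

*then*

$$\mathrm{Var}_{\mu'}(e)=o_P(1),\qquad\frac1M\sum_c\Delta_c(\mu',\beta'h)=o_P(1).$$

Pinning makes flips in two unrelated trees independent. The idea of the proof is that the rest of the graph, even together with $h$, cannot reliably distinguish such a pair of flips from two compatible flips in one tree.

### 3.2 Proof of Proposition 3

Fix $\eta\in(0,1)$. Constants in $O(\cdot)$ may depend on everything except $N$. We write $H$ and $I$ for Shannon entropy and mutual information.

*Step 1: pinning.* Let $c_1,c_2,\dots$ be independent uniform checks, independent of $(G,\sigma^*)$. Let $U_j$ be the set of variables within distance 3 of $c_j$, so that $|U_j|\le k^2l$. The numbers

$$H_j=H\big(\sigma^*_{U_j}\,\big|\,G,c_1,\dots,c_j,\sigma^*_{U_1\cup\dots\cup U_{j-1}}\big)$$

are bounded. By symmetry,

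$$H_{j-1}-H_j=I\big(\sigma^*_{U_{j-1}};\sigma^*_{U_j}\,\big|\,G,c_1,\dots,c_j,\sigma^*_{U_1\cup\dots\cup U_{j-2}}\big).$$

Hence this information is $O(1/N)$ for some deterministic $j=n\in[\eta N/2,\eta N]$. Put

$$P'=U_1\cup\dots\cup U_{n-2},\qquad P=U_1\cup\dots\cup U_n.$$

By Pinsker's inequality, the spins in $U_{n-1}$ and in $U_n$ are independent under $\mu'$, up to $o_P(1)$ in total variation. A random neighbor of a uniform check is a uniform variable. Therefore $N^{-2}\sum_{i,j}|\mathrm{Cov}_{\mu'}(\sigma_i,\sigma_j)|=o_P(1)$, and so $\mathrm{Var}_{\mu'}(e)=o_P(1)$.

Call $j\le n$ *isolated* if $c_j$ is tree-like and $U_j$ is disjoint from the other sets $U_{j'}$, $j'\le n$. Let $\pi$ be the probability of this event. Then $\pi\ge1-C\eta-o(1)$, where $C$ depends only on $k,l$. Let $\mathcal E$ be the event that both $n-1$ and $n$ are isolated.

*Step 2: the response of the bulk.* Let $X$ consist of $h$, $\sigma^*$, $P$, and the restriction of $G$ to the sockets of the variables outside $P$. For $s\in\mathbb F_2^M$, define

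$$\widetilde Z(s)=\sum_{x\subset P^c:\ \mathrm{syn}(x)=s}w\big((\sigma^*)^x\big),\qquad W(s)=\frac{\widetilde Z(s)}{\widetilde Z(0)}.$$

The function $W$ is determined by $X$.

For isolated $j$ and $x\in\mathcal K$, let $s_j(x)$ be the syndrome of the copy of $x$ in $T(c_j)$. It is the sum modulo 2 of the endpoints of the dangling sockets of $x$. For $j=n-1,n$, let $\nu_j$ be the function $\nu$ built from $(\mu',\beta'h)$ on $T(c_j)$, and put $F_j(x)=\nu_j((\sigma^*)^x)/\nu_j(\sigma^*)$. We claim that on $\mathcal E$, for all $x,y\in\mathcal K$,

$$W\big(s_{n-1}(x)+s_n(y)\big)=F_{n-1}(x)F_n(y)+o_P(1).\tag{3.3}$$

Let $\xi$ be the union of the copy of $x$ in $T(c_{n-1})$ and the copy of $y$ in $T(c_n)$. Let $p(x,y)$ be the $\mu'$-probability that $\sigma$ agrees with $(\sigma^*)^\xi$ on $U_{n-1}\cup U_n$. The map $\sigma\mapsto\sigma^\xi$ is a bijection from the codewords in this event to the terms of $\widetilde Z(s_{n-1}(x)+s_n(y))$. It multiplies the weight by

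$$\exp\Big\{2\psi'(e(\sigma)-z)\sum_{i\in\xi}h_i\sigma_i^*+O(1/N)\Big\}.$$

Since $\mathrm{Var}_{\mu'}(e)=o_P(1)$, it follows that

$$W\big(s_{n-1}(x)+s_n(y)\big)\,p(\emptyset,\emptyset)=p(x,y)\exp\Big\{2\beta'\sum_{i\in\xi}h_i\sigma^*_i\Big\}+o_P(1).$$

Given $G$, the centers and $\sigma^*_{P'}$, the configuration $\sigma^*$ has law $\mu'$. Hence $1/p(\emptyset,\emptyset)$ has expectation at most $4^{k^2l}$, and it is bounded in probability. So are the $F_j$. Dividing by $p(\emptyset,\emptyset)$ and using the independence from Step 1 gives (3.3).

*Step 3: how the trees are attached.* For isolated $j$, let $O_j\in[M]^D$ list the endpoints of the dangling sockets of $T(c_j)$. Otherwise put $O_j=\perp$. The variables $O_1,\dots,O_n$ are exchangeable given $X$.

Write $Y_r=(X,O_1,\dots,O_r)$. For $r\le n/2$, exchangeability gives

$$I(O_{n-1};O_n\mid Y_r)=H(O_n\mid Y_r)-H(O_n\mid Y_{r+1}).$$

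These terms sum to $O(\log N)$. We may therefore fix $r\le n/2$ such that, with $Y=Y_r$,

$$I(O_{n-1};O_n\mid Y)=o(1).\tag{3.4}$$

We next show that

$$H(O_n\mid Y)\ge\pi D\log M-O(1).\tag{3.5}$$

Let $\mathcal D$ be the set of dangling sockets of the isolated trees with index $j>r$. Let $\widehat Y$ consist of the following data:

- $h$, $\sigma^*$, $P$, $\mathcal D$ and the set of isolated indices, which have entropy $O(N)$;
- the centers $c_1,\dots,c_n$, which have entropy $n\log M$;
- the restriction of $G$ to the sockets outside $\mathcal D$.

Since $\mathbb E|\mathcal D|=(n-r)\pi D$, we have

$$H(\widehat Y)\le\big(n+lN-(n-r)\pi D\big)\log M+O(N).$$

No edge of an isolated tree $T(c_j)$ uses a socket of $\mathcal D$. Thus $\widehat Y$ determines each isolated tree with its ordered list of dangling sockets. It also determines $Y$. Together with $O_{r+1},\dots,O_n$, it determines $G$ and the centers.

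There are $(lN)!/(k!)^M$ socket maps, and a fraction bounded away from zero of them have no double edge. Consequently $H(G,c_1,\dots,c_n)\ge(lN+n)\log M-O(N)$. Subtracting, and using subadditivity and exchangeability,

$$(n-r)H(O_n\mid Y)\ge H(O_{r+1},\dots,O_n\mid\widehat Y)\ge(n-r)\pi D\log M-O(N).$$

As $n-r\ge\eta N/4$, this proves (3.5).

Let $O_j^x$ be the sublist of $O_j$ belonging to the outer variables of $x$, with $O_j^x=\perp$ if $O_j=\perp$. If $x,y$ are compatible, then $O_n$ splits into $O_n^x$, $O_n^y$ and a remainder. A sublist of length $D'$ has entropy at most $\log2+\pi D'\log M$. Therefore

$$I(O_n^x;O_n^y\mid Y)\le3\log2+\pi D\log M-H(O_n\mid Y)=O(1).\tag{3.6}$$

*Step 4: from two trees to one.* Fix compatible $x,y$ and $\epsilon>0$. Let $\mathcal B$ be the set of triples $(Y,o,o')$ in which $o,o'\ne\perp$ are lists whose sums $s,s'\in\mathbb F_2^M$ satisfy

$$|W(s+s')-W(s)W(s')|>\epsilon.$$

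Apply (3.3) to the pairs $(x,y)$, $(x,\emptyset)$ and $(\emptyset,y)$. It shows that $(Y,O_{n-1}^x,O_n^y)\in\mathcal B$ with probability $o(1)$.

Let $\mathbb P_1$ be the law of $(Y,O_n^x,O_n^y)$. Let $\mathbb P_0$ be the law obtained from it by making the two lists independent given $Y$. By (3.4), exchangeability and Pinsker's inequality, $\mathbb P_0$ is within $o(1)$ of the law of $(Y,O_{n-1}^x,O_n^y)$. Hence $\mathbb P_0(\mathcal B)=o(1)$.

The relative entropy of $\mathbb P_1$ with respect to $\mathbb P_0$ is the information in (3.6). The data processing inequality now gives

$$\mathbb P_1(\mathcal B)\le\frac{I(O_n^x;O_n^y\mid Y)+\log2}{\log(1/\mathbb P_0(\mathcal B))}=o(1).$$

We have $s_n(x)+s_n(y)=s_n(x+y)$. Another use of (3.3) therefore yields

$$F_n(x+y)=F_n(x)F_n(y)+o_P(1)\quad\text{on }\mathcal E.$$

Multiply by the bounded factor $\nu_n(\sigma^*)^2$, and average over $\sigma^*$ given $G$, the centers and $\sigma^*_{P'}$. This gives $\mathbb E[1_{\mathcal E}\Delta_{c_n}(\mu',\beta'h)]=o(1)$. The check $c_n$ is uniform and independent of $(G,\mu')$, so

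$$\mathbb E\,\frac1M\sum_c\Delta_c(\mu',\beta'h)\le2C\eta+o(1),\qquad|P'|\le k^2l\,\eta N.$$

Letting $\eta$ tend to zero slowly enough with $N$ completes the proof. ∎

## 4 The paramagnetic state

A measure concentrated on one codeword has zero defect at every tree-like check. We now show that, at large connectivity, a measure with small defect and no large atom has the marginals given by (2.1). This section is deterministic.

Choose $\lambda_0\ge1$ with $2e^{-\lambda_0}\le\delta/4$, take $\zeta$ from Lemma 1, and put

$$\kappa=\frac1{1+e^{4B+4}},\qquad\gamma=\min\Big\{\frac\delta{8\lambda_0},\ \frac{\kappa\zeta}4\Big\}.$$

These constants do not depend on $k$. Take $k$ so large that $\gamma k\ge3$ and $l\,\mathrm{arctanh}(e^{2-\gamma k})\le1$.

For a given measure, let $\chi_i\le1/2$ be the probability of the less likely value of $\sigma_i$. The *activity* of a check is $A_c=\sum_{i\in\partial c}\chi_i$. The check is *active* if $A_c\ge\gamma k$.

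### 4.1 A single tree

**Lemma 4.** *Let $p$ be a law on the configurations of $T$ that satisfy its checks. Suppose it has zero defect in a field with $|\theta_i|\le B$. Let $V$ be a set of inner variables all of whose leaf checks are active, and let $\Lambda$ be the set of outer variables below $V$. Then, on these configurations,*

$$p(\sigma)=p_0(\sigma_{T\setminus(V\cup\Lambda)})\prod_{i\in V}e^{\theta_i\sigma_i}\prod_{\alpha\in\Lambda}q_\alpha(\sigma_\alpha),\tag{4.1}$$

*where the $q_\alpha$ are probability laws on $\{\pm1\}$.*

*For a leaf check $d$ below $V$, the product $b_d$ of the means of $q_\alpha$ over its children satisfies $|b_d|\le e^{2-\gamma k}$. If $|V|\ge2$, the center has activity at least $\kappa|V|$.*

*Proof.* Fix $\sigma^0$ with $p(\sigma^0)>0$, and put $F(x)=\nu((\sigma^0)^x)/\nu(\sigma^0)$ for $x\in\mathcal K$. Zero defect implies

$$F(x+y)=F(x)F(y)\quad\text{for compatible }x,y.\tag{4.2}$$

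*One leaf check.* Let $d$ be a leaf check below $V$, with set of children $\Lambda_d$. Every pair in $\Lambda_d$ belongs to $\mathcal K$. If $(\sigma^0)^x$ is drawn from $p$, the mean of $|x\cap\Lambda_d|$ is at least $\gamma k-1/2>2$. Hence some $x$ with $F(x)>0$ contains three children $\alpha_1,\alpha_2,\alpha_3$ of $d$.

By (4.2), $F$ is positive on each pair of these three. We can therefore find $t_{\alpha_1},t_{\alpha_2},t_{\alpha_3}>0$ with $F(\{\alpha_j,\alpha_{j'}\})=t_{\alpha_j}t_{\alpha_{j'}}$.

Let $\alpha$ be any other child. Splitting $\{\alpha,\alpha_1,\alpha_2,\alpha_3\}$ into two pairs in the three possible ways shows that

$$t_\alpha:=F(\{\alpha,\alpha_j\})/t_{\alpha_j}\ge0$$

does not depend on $j$. Splitting $\{\alpha,\alpha',\alpha_1,\alpha_2\}$ then gives $F(\{\alpha,\alpha'\})=t_\alpha t_{\alpha'}$ for the remaining pairs.

Suppose now that $x\cap\Lambda_d=\{\alpha\}$ with $\alpha\ne\alpha_1$. Let $x'$ be $x$ with $\alpha$ replaced by $\alpha_1$, and choose $j\in\{2,3\}$ with $\alpha_j\ne\alpha$. The disjoint unions $x\cup\{\alpha_1,\alpha_j\}$ and $x'\cup\{\alpha,\alpha_j\}$ coincide. Hence $F(x)=F(x')\,t_\alpha/t_{\alpha_1}$.

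By removing pairs and making this replacement, any $x\cap\Lambda_d$ can be reduced to $\emptyset$ or $\{\alpha_1\}$. Which of the two occurs depends only on whether $x$ contains the parent of $d$. Reducing at every leaf check below $V$ gives

$$F(x)=F_0(x\setminus\Lambda)\prod_{\alpha\in x\cap\Lambda}t_\alpha\tag{4.3}$$

for a function $F_0\ge0$ with $F_0(\emptyset)=1$.

*The inner variables.* Let $\xi\subset V$ have even size. For $j=1,2$, let $\xi^{(j)}\in\mathcal K$ consist of $\xi$ and of the child $\alpha_j$ of each leaf check below $\xi$. The sets $\xi^{(1)}$ and $\xi^{(2)}$ are compatible, and their inner variables cancel in the sum. Equations (4.2) and (4.3) give $F_0(\xi)^2=1$, so $F_0(\xi)=1$.

Every reduced $x$ is compatible with $\xi^{(2)}$. Thus $F_0((x\setminus\Lambda)+\xi)=F_0(x\setminus\Lambda)$. The central check fixes the parity of $x\cap V$ in terms of the other inner variables, so $F_0$ depends only on $x\setminus(V\cup\Lambda)$. This proves (4.1), after the outer fields are absorbed in the $q_\alpha$.

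*The bound on $b_d$.* Given their parent spin, the children of $d$ have the product law $\prod q_\alpha$ conditioned on parity. Let $r_\alpha=\min q_\alpha/\max q_\alpha$ and $r=\sum_{\alpha\in\Lambda_d}r_\alpha$. Let $n_d$ count the children that take their less likely value under $q_\alpha$, with ties broken arbitrarily.

On the allowed parity class, the probability that $n_d=j$ is proportional to the elementary symmetric polynomial $E_j$ of the $r_\alpha$. Since $(j+2)(j+1)E_{j+2}\le r^2E_j$, we have $\mathbb E\,n_d(n_d-1)\le r^2$. By Jensen's inequality, $\mathbb E\,n_d\le r+1$. On the other hand $\mathbb E\,n_d\ge\gamma k-1/2$. Therefore

$$|b_d|=\prod_{\alpha\in\Lambda_d}\frac{1-r_\alpha}{1+r_\alpha}\le e^{-r}\le e^{2-\gamma k}.$$

Finally, sum (4.1) over the spins of $\Lambda$. Given the spins outside $V\cup\Lambda$, those of $V$ have a product law conditioned on parity, with fields

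$$\theta_i+\sum_{d\text{ below }i}\mathrm{arctanh}\,b_d\in[-B-1,B+1].\tag{4.4}$$

Condition further on all but two spins of $V$. Two opposite configurations remain, and the ratio of their probabilities is at most $e^{4B+4}$. Hence $\chi_i\ge\kappa$ for every $i\in V$. ∎

### 4.2 The whole graph

**Proposition 5.** *Consider a sequence of graphs with the properties in Lemma 1. Let $\theta\in[-B,B]^N$, and let $\mu$ be a probability measure on $\mathcal C$ with no atom larger than $1/2$. If $\sum_c\Delta_c(\mu,\theta)=o(N)$, then*

$$\sum_i\big|\langle\sigma_i\rangle_\mu-m_i(\theta)\big|=o(N).$$

*Proof.* The pairs $(p,\theta_T)$ form a compact set, on which the defect and the activities are continuous. Thus Lemma 4 applies to every limit of such pairs along which the defect tends to zero.

*Few checks are inactive.* Two independent samples from $\mu$ are distinct with probability at least $1/2$. Their mean distance is therefore at least $\delta N/2$. It is also at most $2\sum_i\chi_i$, so $\sum_i\chi_i\ge\delta N/4$.

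By Lemma 1(c), any $\lfloor\lambda_0N/k\rfloor$ checks have total activity at least $\delta N/8$. If they were all inactive, their total activity would be less than $\gamma\lambda_0N\le\delta N/8$. Hence the set $\mathcal I$ of inactive checks has fewer than $\lambda_0N/k$ elements.

*Almost no check is inactive.* For $c\in\mathcal I$, let $V_c$ be the set of unique neighbors of $\mathcal I$ that lie in $\partial c$. All the other checks of these variables are active.

By Lemma 4 and compactness, there is $\epsilon_1\in(0,1)$ such that $\Delta_c\le\epsilon_1$ and $|V_c|\ge2$ imply $A_c\ge\kappa|V_c|/2$. So every $c\in\mathcal I$ with $\Delta_c\le\epsilon_1$ has

$$|V_c|\le2\gamma k/\kappa\le\zeta k/2.$$

Only $o(N)$ checks have a larger defect. Lemma 1(b) gives

$$\zeta k|\mathcal I|\le\sum_{c\in\mathcal I}|V_c|\le\tfrac12\zeta k|\mathcal I|+o(N),$$

and hence $|\mathcal I|=o(N)$.

*The messages.* Let $\mathcal M$ be the compact family of laws proportional to $\exp(\sum_jv_j\sigma_j)$ on $\{\sigma\in\{\pm1\}^k:\prod_j\sigma_j=1\}$, with $|v_j|\le B+1$. The functions $1,\sigma_1,\dots,\sigma_k$ are linearly independent on this set, so the law determines $v$. For each check $c$, let $(v_{ic})_{i\in\partial c}$ be the parameters of a member of $\mathcal M$ nearest to the marginal $\mu_{\partial c}$.

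The degrees are bounded, so all but $o(N)$ checks $c$ have defect $o(1)$ and only active leaf checks. Any limit along such checks satisfies Lemma 4 with $V=\partial c$. Its marginal at the center then lies in $\mathcal M$, with parameters (4.4). Thus $\mu_{\partial c}$ is within $o(1)$ of $\mathcal M$ for all but $o(N)$ checks. After discarding $o(N)$ further centers, the same holds at all their leaf checks.

Take a limit along the remaining centers in which the parameters $v$ on the tree also converge. The marginal at a leaf check $d$ belongs to $\mathcal M$, with parameters $v_{\cdot d}$. By (4.1), it is also a function of the parent spin times $\prod_\alpha q_\alpha(\sigma_\alpha)$. Therefore $q_\alpha(\sigma)\propto e^{v_{\alpha d}\sigma}$ and $b_d=\prod_\alpha\tanh v_{\alpha d}$. Formula (4.4) now says that (2.1) holds on the $k$ edges of the center.

It follows that $\|v-\theta-\Gamma(v)\|_1=o(N)$. By Lemma 2(a), $v$ is within $o(N)$ of the fixed point in $\ell^1$. Under a law in $\mathcal M$ the mean of $\sigma_i$ is $\tanh(v_{ic}+u_{ci})$, which proves the claim. ∎

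## 5 The energy spectrum

### 5.1 The capped free energy

Fix an integer $Q$, and consider first the fields of $\mathcal F_a$ with entries in $Q^{-1}\mathbb Z$. There are at most $(2Q+1)^N$ of them. Fix $\tau\le B^{-2}$. We compare the function $L$ of (3.2) with

$$\widehat L(z)=\min_{0\le\beta\le B}\,[\phi_h(\beta)-\beta z+\tau\beta^2/2].$$

By convexity, the minimizer $\hat\beta$ satisfies

$$\hat\beta=\psi'(\phi_h'(\hat\beta)-z),\qquad\widehat L'(z)=-\hat\beta.\tag{5.1}$$

We claim that, with $h$ ranging over the discretized fields,

$$\max_h\,\sup_z\,\big|L(z)^+-\widehat L(z)^+\big|=o_P(1).\tag{5.2}$$

Let $h=h(G)$ attain this maximum. Fix $z$ and $\epsilon>0$, and apply Proposition 3.

On the event $L(z)\ge\epsilon$, every atom of $\mu$ is at most $e^{-\epsilon N}$. With probability at least $1-1/N$, the pinned pattern has $\mu$-probability at least $2^{-|P'|}/N=e^{-o(N)}$. In that case all the atoms of $\mu'$ are smaller than $1/2$. Proposition 5 and (2.3) then give

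$$\langle e\rangle_{\mu'}=\phi_h'(\beta')+o_P(1),\qquad\text{hence}\qquad\beta'=\psi'(\phi_h'(\beta')-z)+o_P(1).$$

The function $\beta\mapsto\beta-\psi'(\phi_h'(\beta)-z)$ increases with slope at least one. Comparing with (5.1), we obtain $\beta'=\hat\beta+o_P(1)$ on the event $L(z)\ge\epsilon$.

The measure $\mu$ is the average of $\mu'$ given $G$. Thus

$$-L'(z)=\langle\psi'(e-z)\rangle_\mu=\mathbb E[\beta'\mid G]+o_P(1).$$

All the derivatives are bounded by $B$, so dominated convergence yields

$$\mathbb E\int_{-1}^2\big|L'(z)-\widehat L'(z)\big|\,1_{\{L(z)\ge\epsilon\}}\,dz\longrightarrow0.\tag{5.3}$$

For $z\le-1$ we have $L(z)=N^{-1}\log|\mathcal C|=R\log2+o_P(1)$ and $\widehat L(z)=R\log2$. Both functions are continuous and nonincreasing, and both are negative at $z=2$. By (5.3), they differ by $o_P(1)$ up to the point where $L$ reaches $\epsilon$. Beyond that point, both are at most $\epsilon+o_P(1)$. Since $\epsilon$ can be taken arbitrarily small, (5.2) follows.

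### 5.2 Proof of Theorem 1

Fix $\epsilon\in(0,1)$ and choose $\tau$ with $\tau B^2=\epsilon/4$. All the errors below are uniform over the discretized fields and over $e$.

We have $\Sigma_h\le\widehat L\le\Sigma_h+\epsilon/8$. Since $\psi$ vanishes on $[0,\infty)$, we also have $\mathcal N_h(e)\le e^{NL(e)}$. Therefore

$$\frac1N\log(1+\mathcal N_h(e))\le\Sigma_h(e)^++\epsilon/8+o_P(1).\tag{5.4}$$

For the lower bound we may assume $\Sigma_h(e)\ge(B+1)\epsilon$. Put $z=e+\epsilon$, so that $\Sigma_h(z)\ge\epsilon$. By (5.2), $L(z)\ge\Sigma_h(z)-o_P(1)$.

Since $z<e_c(h)$, the minimizer defining $\Sigma_h(z)$ is at most $\beta_c<B-1$. Hence, for $e'\le e$,

$$\Sigma_h(e')\le\Sigma_h(z)+(B-1)(z-e'),\qquad\psi(e'-z)\le-B(z-e')+\epsilon/8.$$

Divide the codewords with $e(\sigma)<e$ into levels of width $1/N$. By (5.4) and the last two bounds, their total weight $w$ is at most

$$\exp\{N(\Sigma_h(z)-3\epsilon/4+o_P(1))\}.$$

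This is negligible compared with $e^{NL(z)}$. Each remaining codeword has weight at most one, so

$$\frac1N\log\mathcal N_h(e)\ge\Sigma_h(z)-o_P(1)\ge\Sigma_h(e)-B\epsilon-o_P(1).$$

This proves the theorem for the discretized fields.

A general $h\in\mathcal F_a$ can be rounded away from zero to such a field. Rounding changes each $e(\sigma)$ by at most $1/Q$. By (2.3), it changes $\Sigma_h$ by at most $B/Q$. Since $\Sigma_h$ is $B$-Lipschitz and $Q$ is arbitrary, Theorem 1 follows. ∎

*Proof of the Corollary.* The concave function $\Sigma_h$ equals $R\log2$ at $0$ and vanishes at $e_c\le1$. Hence $\Sigma_h(e_c-\epsilon)\ge\epsilon R\log2$ for $0<\epsilon\le1$, and Theorem 1 gives the bound on $e_{\max}$. Dividing the energies into levels, we obtain

$$\frac1N\log Z_h(\beta)=\max_{e\le e_{\max}}\,[\beta e+\Sigma_h(e)^+]+o_P(1).$$

The maximum over $e\le e_c$ is $\bar\phi_h(\beta)$ by Legendre duality. Above $e_c$ the bracket equals $\beta e$. ∎

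## 6 The covering radius

We prove Theorem 2. Take $a=1-R$ and $h=y\in\{\pm1\}^N$, so that $\mathrm{dist}(y,\mathcal C)=N(1-e_{\max}(y))/2$.

### 6.1 The worst syndrome

Multiply the messages $v_{ic}$ and $u_{ci}$ by $y_i$. This gauge transformation gives

$$\Phi(\beta y,1)=\Phi(\beta\mathbf 1,J),\qquad J_c=\prod_{i\in\partial c}y_i.$$

In the uniform field $\beta\mathbf 1$, Lemma 2(a) and $\Gamma(0)=0$ imply $|v_{ic}-\beta|\le\varepsilon_k\|v\|_\infty\le\beta/2$. This holds for every $J\in[-1,1]^M$. By (2.3),

$$\frac{\partial\Phi}{\partial J_c}\ge\frac12\tanh^k(\beta/2).$$

Let $\phi_-(\beta)=\Phi(\beta\mathbf 1,-\mathbf 1)/N$ and $e_-=\min_{0<\beta\le B}\phi_-(\beta)/\beta$. If $y$ satisfies $n(y)$ checks, integration over the couplings gives

$$\phi_y(\beta)\ge\phi_-(\beta)+\frac{n(y)}N\tanh^k(\beta/2).$$

We have $R\log2\le\phi_y(\beta_c)=\beta_c\phi_y'(\beta_c)\le\beta_c<B$. Evaluating the previous inequality at $\beta_c(y)$ therefore gives $e_c(y)\ge e_-+2c_*\,n(y)/N$, with a constant $c_*=c_*(k,l)>0$. By (2.5), uniformly in $y$,

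$$\frac1N\mathrm{dist}(y,\mathcal C)\le\frac{1-e_-}2-c_*\frac{n(y)}N+o_P(1).\tag{6.1}$$

### 6.2 The explicit equation

For $J\equiv-1$ the fixed point is the same on every edge:

$$v=\beta+(l-1)u,\qquad\tanh u=-\tanh^{k-1}v,\qquad\phi_-'(\beta)=\tanh(v+u).$$

In particular $\phi_-$ does not depend on the graph. Put $\omega(\beta)=(1-\phi_-'(\beta))/2$, which decreases strictly from $1/2$. We claim that

$$S(\omega(\beta))=\phi_-(\beta)-\beta\phi_-'(\beta),\qquad0\le\beta\le B.\tag{6.2}$$

Give each odd subset $x$ of $[k]$ the weight $t^{|x|}$, with $t=e^{-2v}$. The mean of $|x|$ is then $k\omega(\beta)$. By convexity in $\log t$, this value of $t$ attains the infimum in (2.6). Hence

$$S'(\omega(\beta))=2(1-l)(v+u)+2lv=2\beta.$$

Both sides of (6.2) therefore have derivative $-\beta\phi_-''(\beta)$. Both equal $R\log2$ at $\beta=0$, which proves the claim.

For any $\omega\le1/2$, the choice $t=\omega/(1-\omega)$ in (2.6) gives

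$$S(\omega)\le H_{\rm b}(\omega)-(1-R)\log2.\tag{6.3}$$

The entropy of $\phi^0$ is negative at $B-1$, which means that $(1-\tanh(B-1))/2<\rho_0$. Since $\omega(B)=(1-\tanh B)/2+O(\varepsilon_k)$, we have $\omega(B)<\rho_0$ for large $k$.

Thus $S$ is negative on $(0,\omega(B)]$ by (6.3), and strictly increasing on $[\omega(B),1/2]$ by (6.2). Its unique zero occurs where the entropy of $\phi_-$ vanishes:

$$\rho=\frac{1-e_-}2.$$

Inequality (6.1) now proves the upper bound on the covering radius, and part (ii).

### 6.3 The farthest words

The lower bound is a first moment estimate of the kind used for average coset weight distributions [15]. Suppose $y$ satisfies at most $\epsilon'M$ checks, with $\epsilon'<1/2$. If $y$ differs from a codeword on the set $x$, then all but at most $\epsilon'M$ checks meet $x$ an odd number of times. In particular $|x|=\omega N$ with $\omega\ge1/(2k)$.

Let $g_{\rm o}(t)$ and $g_{\rm e}(t)$ be the odd and even parts of $(1+t)^k$. In the configuration model of Appendix A, the expected number of such sets $x$ is at most

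$$\binom N{\omega N}\binom{lN}{l\omega N}^{-1}t^{-l\omega N}\sum_{j\le\epsilon'M}\binom Mj\,g_{\rm e}(t)^j\,g_{\rm o}(t)^{M-j}\tag{6.4}$$

for every $t>0$.

For $1/(2k)\le\omega\le\rho-\epsilon$, use the values of $t$ from Sec. 6.2: take $t=\omega/(1-\omega)$ below $\omega(B)$, and $t=e^{-2v}$ above it. These values stay in a compact subset of $(0,\infty)$. By (6.2) and (6.3), the term $j=0$ is exponentially small, uniformly in $\omega$. The other terms change the exponent per variable by an amount that tends to zero with $\epsilon'$. For small $\epsilon'$, w.h.p. there is therefore no such set $x$. This proves (i).

By Lemma 1(a), w.h.p. there are $M-O(\log N)$ linearly independent checks. Some word $y$ violates all of them, and (i) applies to it. This proves the lower bound on the covering radius.

### 6.4 Large $k,l$ expansion

In this subsection $o(1)$ refers to $k\to\infty$. For constant couplings $J\in[-1,0]$ we have $v=\beta+O(\varepsilon_k)$, and $k\varepsilon_k\to0$. Integrating (2.3) from $J=0$ to $J=-1$ gives

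$$\phi_-(\beta)=R\log2+\log\cosh\beta-(1+o(1))(1-R)\tanh^k\beta,$$

uniformly on compact subsets of $(0,B]$.

The function $(R\log2+\log\cosh\beta)/\beta$ has its minimum $1-2\rho_0$ at $\beta_0=\frac12\log[(1-\rho_0)/\rho_0]$. By Lemma 2(c), the minimizer of $\phi_-(\beta)/\beta$ is $\beta_0+O(\varepsilon_k)$. Comparing the two functions at the two minimizers yields

$$e_-=1-2\rho_0-(1+o(1))\frac{(1-R)(1-2\rho_0)^k}{\beta_0}.$$

This is (2.7), and the proof of Theorem 2 is complete. ∎

## 7 Discussion

For large fixed connectivity, the continuum predicted in [2] does not require any statistical model of the channel. It is present in every field of $\mathcal F_a$, and its edge is where the Bethe entropy vanishes. A special choice of field can move the edge, and it can place a subexponential number of codewords beyond it. It cannot empty a part of the continuum.

The syndrome controls the position of the edge. Each satisfied check brings the continuum closer to the received word, which is why the farthest words violate almost all the checks. Their excess distance (2.7) is of order $(1-2\rho_0)^k$. This is much larger than the correction of order $(1-2\rho_0)^{2k}$ that [2] finds for the decoding threshold.

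Theorem 1 uses only three properties of the ensemble: those listed in Lemma 1, the scarcity of short cycles, and the entropy bound $H(G)\ge lN\log M-O(N)$. Proposition 3 holds at small degrees too. Large connectivity is needed to show that the paramagnetic solution is the only unfrozen one.

We have not optimized $k_0$, and we make no claim about small degrees such as $(k,l)=(6,3)$. Unbounded fields and corrections of order $o(N)$ are also outside our results.

## Appendix A: Typical graphs

We work in the configuration model, in which the $lN$ variable sockets are matched uniformly to $kM$ check sockets. The probability of having no double edge is bounded away from zero. Also, for any fixed radius, the expected number of nodes whose ball is not a tree is $O(1)$ [21]. It therefore suffices to prove Lemma 1 in this model.

*Part (a).* Let $x$ have size $\omega N$. Mark the check sockets independently with probability $\omega$, and condition on there being $l\omega N$ marks. This shows that

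$$\mathbb P(\mathrm{syn}(x)=0)\le(lN+1)\Big(\frac{1+|1-2\omega|^k}2\Big)^M.\tag{A.1}$$

For $10^{-3}/k\le\omega\le\delta\le1/2$, the expression in parentheses is at most $(1+e^{-0.002})/2$. The union bound over these sets tends to zero if $\delta=\delta(R)$ is small.

Suppose instead that $\lambda=k\omega\le10^{-3}$, and expose the $l|x|$ sockets of $x$ in turn. Each hits a previously visited check with probability at most $2\lambda$. If $\mathrm{syn}(x)=0$, at least half of them do so. The expected number of such sets of a given size is at most

$$\big[(ek/\lambda)(8\lambda)^{l/2}\big]^{|x|}\le\lambda^{|x|}$$

for large $k$. The sum over $1\le|x|\le10^{-3}N/k$ tends to zero. This proves the bound on the distance.

For the size of the code, put $m=|1-2\omega|$. For large $k$,

$$H_{\rm b}(\omega)+(1-R)\log\frac{1+m^k}2\le R\log2.$$

If $m^{k-2}\le1/2$, this follows from $H_{\rm b}(\omega)\le\log2-m^2/2$. Otherwise $m=1-O(1/k)$, so $H_{\rm b}(\omega)\le R\log2$ and the second term is nonpositive. By (A.1), $\mathbb E|\mathcal C|=O(N^2)2^{RN}$. Markov's inequality gives the upper bound on $|\mathcal C|$. The lower bound holds because there are only $M$ equations.

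*Parts (b) and (c).* Let $S$ be a set of $s$ checks, and put $\lambda=ks/N$. There are at most $(el/\lambda)^s$ such sets.

Suppose $\lambda\le10^{-3}$, and expose the $ks$ sockets of $S$. Each hits a previously visited variable with probability at most $2\lambda$. The probability of at least $ks/4$ repetitions is at most $(32\lambda)^{ks/4}$. For large $k$ the union bound is at most $\lambda^s$, whose sum tends to zero. With fewer repetitions, $S$ has at least $ks/2$ unique neighbors.

Suppose $10^{-3}\le\lambda\le\lambda_0$. The expected numbers of unique neighbors and of non-neighbors of $S$ are

$$N\big[\lambda(1-\lambda/l)^{l-1}+o(1)\big]\qquad\text{and}\qquad N\big[(1-\lambda/l)^l+o(1)\big].$$

For large $l$ these satisfy the bounds in (b) and (c) with a margin of order $N$. Each count changes by at most 2 when one of the $ks\le\lambda_0N$ sockets is moved. By Azuma's inequality, the bounds fail with probability at most $e^{-cN}$, where $c>0$ depends only on $\lambda_0$. The number of sets is $\exp\{O(N\log k/k)\}$, so the union bound succeeds for large $k$. ∎

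## Appendix B: The belief propagation fixed point

The function $s_0(t)=\log(2\cosh t)-t\tanh t$ decreases from $\log2$ to $0$ as $|t|$ grows. Choose $B\ge2$ with $s_0(a(B-1))\le(a/2)\log2$. For $h\in\mathcal F_a$, the entropy of $\phi^0$ at $\beta=B-1$ is then

$$\frac1N\sum_is_0(\beta h_i)-(1-R)\log2\le-\frac a2\log2.\tag{B.1}$$

Put $t=\tanh(B+1)$ and $\varepsilon_k=2kl\,t^{k-2}$. On the box, for large $k$, both $|u_{ci}|$ and $|\partial u_{ci}/\partial v_{jc}|$ are at most $2t^{k-2}$. Each row and each column of the Jacobian of $\Gamma$ contains at most $kl$ such terms. This proves (a). The fixed point is interior to the box, and smooth in $(\theta,J)$ by the implicit function theorem.

Regard (2.2) as a function of independent variables $u$ and $v$. Equations (2.1) say that it is stationary in both. Only the explicit dependence on $\theta$ and $J$ therefore contributes to the derivatives, which gives (b).

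For (c), write $\phi'(\beta)=N^{-1}\sum_ih_i\tanh(\beta h_i+\bar u_i)$, where $\bar u_i=\sum_{c\in\partial i}u_{ci}$. Contraction gives $\|dv/d\beta\|_\infty\le2$. Hence $|\bar u_i|\le\varepsilon_k$ and $|d\bar u_i/d\beta|\le2\varepsilon_k$. All the messages vanish at $\beta=0$. These facts give the values at zero and the comparison with $\phi^0$. The remaining assertions follow from (B.1) and from $(\phi^0)''\ge Ra^2/\cosh^2B$. ∎

## Appendix C: Independent fields

Let the $h_i$ be independent of the code and i.i.d. in $[-1,1]$, with mean $\bar h\ge0$ and $\mathbb P(|h_i|\ge a)>R+a$. Let $k\ge k_0(R,a)$. We check that (2.5) reduces to the three phases of [2].

By contraction, the messages are uniformly approximated by functions of bounded neighborhoods, and almost all of these neighborhoods are trees. The law of large numbers shows that $\phi_h(\beta)$ converges on $[0,B]$ to $-\beta f_P(\beta)$. Here $f_P$ is the replica symmetric free energy of [2], evaluated on the solution with bounded messages. Hence $e_c(h)$ converges to a constant $e_\infty$. It remains to prove that

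$$e_{\max}(h)=\max(e_\infty,\bar h)+o_P(1).$$

The lower bound follows from (2.5) and from the all-plus codeword.

Given the code, $e_{\max}$ concentrates around its mean $\bar e$ by the bounded differences inequality. Suppose that $\bar e\ge\max(e_\infty,\bar h)+2\epsilon$ for a nonvanishing fraction of the codes. Resample each $h_i$ independently with probability $\epsilon/4$.

A codeword with $e(\sigma)\le\bar e-\epsilon$ has new value at most $\bar e-\epsilon/2+o_P(1)$. By Theorem 1, there are only $e^{o(N)}$ other codewords. Hoeffding's inequality and a union bound show that their new values are all at most

$$(1-\epsilon/4)\bar e+(\epsilon/4)\bar h+o_P(1)\le\bar e-\epsilon^2/2+o_P(1).$$

The resampled field has the same law as $h$, so this contradicts concentration around $\bar e$. ∎
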